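# A Short Proof of Ranking Reversal in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadwick, Kahng, and Seow showed that, in linear social choice, noise in voters' weight vectors can completely reverse the output of the Borda count and of every pairwise-majority consistent (PMC) rule. We give a short proof whose only probabilistic tools are independence and a union bound. It needs no concentration inequality, no auxiliary lemma, and no case distinction between noise distributions. It uses one feature, has exponentially small failure probability, and applies to all i.i.d. noise that is not identically zero.

**Keywords:** Computational Social Choice · Borda Count · Robustness

## 1 Introduction

In linear social choice (Ge et al., 2024), an alternative is a vector of features, a voter is a vector of weights, and each voter ranks the alternatives by inner product. When the weights are learned from data, a voting rule receives rankings computed from estimates. One would like its output to agree with the output on the true weights.

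The main theorem of Chadwick, Kahng, and Seow (their Theorem 1) says that the two outputs can disagree on every pair of alternatives, with high probability, under Borda and under all PMC rules. This paper asks: *How little is needed to prove that reversal?*

### 1.1 Related Work

The only earlier proof we know is that of Chadwick et al. They place the alternatives on a line, so that only two opposite rankings occur, and set a nearly indifferent majority against a firm minority. We take both ideas from them. Their analysis starts with a lemma on the difference of two noise terms, which treats bounded and sub-Gaussian noise separately. It then tunes the group sizes and the two switching probabilities against each other, and applies Hoeffding's inequality to each group.

The conflict between a lukewarm majority and an intense minority is classical; see, e.g., Krishna and Morgan (2015). Two-group instances also give distortion lower bounds under probabilistic voting (Goyal and Sarmasarkar, 2024; Alipour and Goyal, 2026), where they are likewise analyzed by concentration. PMC rules were introduced by Caragiannis et al. (2016). When noise acts on rankings rather than weights, Kahng et al. (2019) prove a robustness guarantee for Borda and show that PMC rules are not robust.

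### 1.2 Our Contributions

We prove the theorem without estimating how many voters switch. If the true majority is as small as possible, it is enough that two of its members switch and that nobody in the minority does. This can be secured by excluding one unlikely event per voter. The resulting statement (Theorem 1) contains that of Chadwick et al. and drops their symmetry, continuity, and tail assumptions. The same instance also handles positional scoring rules and instant-runoff voting (Corollary 1).

The instance in the appendix of Chadwick et al. has two properties that their theorem does not assert: its margin is linear in the number of voters, and its weights do not depend on that number. Theorem 2 recovers both with one use of Hoeffding's inequality. Theorem 1 does not rely on it.

## 2 Model and Notation

There are $m$ alternatives $a_1,\dots,a_m$ and $n$ voters. Alternative $a_j$ has a feature vector $\alpha_j\in[0,1]^k$, which is row $j$ of the *feature matrix* $M$. Voter $i$ has a *weight vector* $\beta_i\in\mathbb{R}^k$ and ranks the alternatives by decreasing $\beta_i\cdot\alpha_j$. These rankings form the *true profile* $\sigma^*$.

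**Noise Model.** The estimated weights are $\hat\beta_{i\ell}=\beta_{i\ell}+\epsilon_{i\ell}$, where the $\epsilon_{i\ell}$ are independent copies of a real random variable $X$. They induce the *noisy profile* $\hat\sigma$. Chadwick et al. take $X$ to be symmetric about $0$, with a continuous distribution function, and either bounded or sub-Gaussian. Every such $X$ has $\Pr[X<0]=1/2$.

**Voting Rules.** A voting rule maps a profile to a ranking.

**Definition 1 (Positional scoring rules and Borda count).** *A positional scoring rule is given by numbers $s_1\ge\dots\ge s_m$ with $s_1>s_m$. An alternative earns $s_p$ points for each ballot on which it has position $p$, and the output sorts alternatives by decreasing total. The Borda count has $s_p=m-p$.*

**Definition 2 (PMC rules).** *A rule is pairwise-majority consistent if it outputs the ranking $\sigma$ whenever each pairwise comparison in $\sigma$ is supported by more than half of the voters.*

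**Definition 3 (Instant-runoff voting).** *This rule repeatedly deletes an alternative that is ranked first, among those remaining, by the fewest voters. Alternatives that survive longer are ranked higher.*

**Definition 4 (Kendall tau distance).** *For rankings $\sigma$ and $\sigma'$, $d_{KT}(\sigma,\sigma')$ counts the pairs that they order differently. It equals $\binom m2$ exactly when one ranking is the reverse of the other.*

## 3 Theoretical Results

### 3.1 Non-Robustness of Voting Rules

Chadwick et al. assert the conclusion below for $k\ge2$, under their noise model, with probability $1-1/\mathrm{poly}(n)$. Since $nq^{\lfloor n/2\rfloor}=e^{-\Omega(n)}$, their theorem is a special case.

**Theorem 1.** *Suppose that $\Pr[X<0]>0$. There is a constant $q\in(0,1)$, depending only on $X$, with the following property. For all $m\ge2$, $k\ge1$, and $n\ge 2$, there are a feature matrix $M$ and a weight profile $\beta$ such that, with probability at least $1-nq^{\lfloor n/2\rfloor}$,*

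$$d_{KT}\big(f(\sigma^*),f(\hat\sigma)\big)=\binom m2$$

*holds simultaneously for $f=\mathrm{Borda}$ and for every PMC rule $f$.*

*Proof.* **Alternatives.** Let $\alpha_j=(j/m,0,\dots,0)$. A voter with first weight $x$ values $a_j$ at $xj/m$. She therefore reports $\sigma_\uparrow=a_m\succ\dots\succ a_1$ if $x>0$, and its reverse $\sigma_\downarrow$ if $x<0$.

If $u\ne n/2$ voters report $\sigma_\uparrow$ and the rest report $\sigma_\downarrow$, then $f$ returns the majority's ranking. For PMC rules this is the definition. Under Borda, $a_j$ scores $u(j-1)+(n-u)(m-j)$, which is affine in $j$ with slope $2u-n$.

**Voters.** We have $\Pr[X\ge -w]<1$ for all small $w>0$, and $X$ has at most countably many atoms. So we can fix $w>0$ and $q\in(0,1)$ with

$$\Pr[X\ge-w]\le q\qquad\text{and}\qquad\Pr[X=-w]=0.$$

Let $r=\lfloor n/2\rfloor$, and take $L>0$ so large that $\Pr[X\ge L]\le q^r$. Give $r+1$ *weak* voters the weights $(w,0,\dots,0)$, and give the remaining *firm* voters the weights $(-L,0,\dots,0)$. The weak voters are a strict majority, so $f(\sigma^*)=\sigma_\uparrow$.

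**Noise.** Assign one bad event to each voter:

- for a firm voter, that her own noisy first weight is nonnegative;
- for a weak voter, that the noisy first weights of all $r$ *other* weak voters are nonnegative.

Each event has probability at most $q^r$, by the choice of $L$ or by independence, respectively. So with probability at least $1-nq^r$, none occurs.

In that case every firm voter reports $\sigma_\downarrow$. At least two weak voters also have negative noisy first weight, because such a voter remains whichever weak voter we leave out. Almost surely no weak voter has noisy first weight $0$. Hence at most $r-1<n/2$ voters report $\sigma_\uparrow$, the rest report $\sigma_\downarrow$, and $f(\hat\sigma)=\sigma_\downarrow$. ∎

The next three statements are by-products of the construction. Their proofs are in Section 5.1.

*Remark 1.* Theorem 1 holds for every $X$ that is not almost surely $0$.

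*Remark 2.* For bounded noise, $L$ can be a constant. For sub-Gaussian noise, $L=O(\sqrt{\log n})$ gives failure probability at most $1/n$ for large $n$. These are the same orders of magnitude as in the proof sketch of Chadwick et al.

**Corollary 1.** *On the instance of Theorem 1, with probability at least $1-nq^{\lfloor n/2\rfloor}$, we have $f(\sigma^*)\ne f(\hat\sigma)$ for every positional scoring rule $f$ and for instant-runoff voting.*

This recovers Corollary 1 and Observation 2 of Chadwick et al. They prove the former with a second feature matrix, which depends on the score vector.

### 3.2 Large Margins and Fixed Weights

Under symmetric continuous noise, the majority can be any fixed fraction of the electorate below $1$, and the weights can be constants. The following argument is a streamlined form of the original one.

**Theorem 2.** *Let $X$ be symmetric about $0$ with a continuous distribution function, and let $\lambda\in(1/2,1)$. There are $w,L>0$, depending only on $X$ and $\lambda$, with the following property. Take the feature matrix of Theorem 1, with $h$ weak and $n-h$ firm voters, where $n/2<h\le\lambda n$. Then Borda and all PMC rules are completely reversed with probability at least $1-e^{-(1-\lambda)^2n/8}$.*

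We use Hoeffding's inequality (Hoeffding, 1963): if $U$ is a sum of $n$ independent $[0,1]$-valued random variables and $t>0$, then $\Pr[U\ge \mathbb{E}U+t]\le e^{-2t^2/n}$.

*Proof.* Let $\gamma=(1-\lambda)/4$. Since $\Pr[X\ge0]=1/2$, we can choose $w,L>0$ with $\Pr[X\ge-w]\le 1/2+\gamma$ and $\Pr[X\ge L]\le\gamma$. The true output is $\sigma_\uparrow$ because $h>n/2$. Almost surely every noisy ranking is $\sigma_\uparrow$ or $\sigma_\downarrow$, and the number $U$ of copies of $\sigma_\uparrow$ satisfies

$$\mathbb{E}U\le h/2+\gamma n\le(1/2-\gamma)n.$$

Thus $\Pr[U\ge n/2]\le e^{-2\gamma^2n}=e^{-(1-\lambda)^2n/8}$. When $U<n/2$, the noisy output is $\sigma_\downarrow$. ∎

*Remark 3.* The model allows negative weights, but they are not essential. For $k\ge2$ and the noise model of Chadwick et al., both theorems have versions in which all true weights are nonnegative.

## 4 Discussion

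Once the alternatives lie on a line, Borda and the PMC rules all reduce to a majority vote between two opposite rankings. Reversing the entire output then only requires overturning that vote, and two defections overturn the smallest majority. This is why the shape of the noise distribution plays no role in Theorem 1.

**Limitations:** The instance in Theorem 1 has a margin of one or two votes, and $L$ grows with $n$ when the noise is unbounded above. Theorem 2 removes both features, at the price of a concentration inequality. Both theorems are worst-case statements and assume independence across voters. We do not revisit the results of Chadwick et al. on approval voting, utility sums, or feasibility.

## Bibliography

Hamidreza Alipour and Mohak Goyal. 2026. Utilitarian distortion under probabilistic voting. *arXiv preprint arXiv:2602.11152*.

Ioannis Caragiannis, Ariel D. Procaccia, and Nisarg Shah. 2016. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation* 4, 3, 1–30.

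Alina Chadwick, Anson Kahng, and Euan Seow. Robustness and feasibility of voting in linear social choice. Manuscript, University of Rochester.

Luise Ge, Daniel Halpern, Evi Micha, Ariel D. Procaccia, Itai Shapira, Yevgeniy Vorobeychik, and Junlin Wu. 2024. Axioms for AI alignment from human feedback. *Advances in Neural Information Processing Systems* 37, 80439–80465.

Mohak Goyal and Sahasrajit Sarmasarkar. 2024. Metric distortion under probabilistic voting. *arXiv preprint arXiv:2405.14223*.

Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301, 13–30.

Anson Kahng, Min Kyung Lee, Ritesh Noothigattu, Ariel D. Procaccia, and Christos-Alexandros Psomas. 2019. Statistical foundations of virtual democracy. In *International Conference on Machine Learning*. PMLR 97, 3173–3182.

Vijay Krishna and John Morgan. 2015. Majority rule and utilitarian welfare. *American Economic Journal: Microeconomics* 7, 4.

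## 5 Technical Appendix

### 5.1 Deferred Proofs

*Proof of Remark 1.* If $\Pr[X<0]=0$, then $\Pr[-X<0]>0$. Build the instance of Theorem 1 for the noise $-X$, and then negate both the weights and the noise. Every true and noisy first weight changes sign, so $\sigma_\uparrow$ and $\sigma_\downarrow$ exchange roles. ∎

*Proof of Remark 2.* For an arbitrary $L>0$, the union bound in the proof of Theorem 1 gives failure probability at most $n\max\{q^r,\Pr[X\ge L]\}$. If $X$ is bounded, a constant $L$ makes $\Pr[X\ge L]=0$. If $X$ is sub-Gaussian, so that $\Pr[X\ge t]\le e^{-t^2/(2s^2)}$ for some $s>0$ and all $t>0$, then $L=2s\sqrt{\ln n}$ gives $\Pr[X\ge L]\le n^{-2}$. Finally, $q^r\le n^{-2}$ for large $n$. ∎

*Proof of Corollary 1.* Suppose that $u$ voters report $\sigma_\uparrow$ and the rest report $\sigma_\downarrow$. The true profile has this form with $u>n/2$. With the stated probability, the noisy profile has this form with $u<n/2$.

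Under a positional scoring rule, the score of $a_m$ minus that of $a_1$ is $(2u-n)(s_1-s_m)$, so the two outputs order this pair differently. Under instant-runoff voting, an alternative ranked first by a strict majority outlasts all others, so the winner changes from $a_m$ to $a_1$. ∎

*Proof of Remark 3.* Following Chadwick et al., use two complementary features: $\alpha_j=(j/m,\,1-j/m,\,0,\dots,0)$. Give weak voters the weights $(w,0,\dots,0)$ and firm voters the weights $(0,L,0,\dots,0)$. A weight vector $x$ values $a_j$ at $x_2+(x_1-x_2)j/m$, so $x_1-x_2$ takes the place of the first weight. Its noise $\epsilon_{i1}-\epsilon_{i2}$ is symmetric, atomless, and i.i.d. across voters. Both proofs therefore apply with this difference in place of $X$. ∎
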